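# Competing with a Policy Class in Revealing POMDPs: Sublinear Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much a given class $\Pi$ of candidate policies helps in learning a revealing Partially Observable Markov Decision Process (POMDP). The best known algorithms use a number of episodes linear in the number $O$ of observations. Chen, Wang, Xiong, Mei and Bai (2023) showed that $\sqrt O$ episodes can be necessary even when $\Pi$ consists of action sequences.

For single-step $\alpha$-revealing POMDPs and $\log|\Pi|\le O$, we show that the minimax sample complexity of competing with $\Pi$ to accuracy $\varepsilon$ is
$$
\frac{O^{2/3}(\log|\Pi|)^{1/3}}{(\alpha\varepsilon)^{4/3}}+\frac{\sqrt{O\log|\Pi|}}{(\alpha\varepsilon)^2},
$$
up to logarithmic factors and polynomial factors in the horizon and the numbers of states and actions. This is the rate of *closeness testing* with failure probability $1/|\Pi|$. The upper bound allows arbitrary history-dependent policies and needs no model, decoder or value class. The lower bound holds when the horizon and $\alpha^{-2}$ are at least logarithmically large. For two-step revealing POMDPs the saving disappears: competing with action sequences already requires $\Omega(O/(\alpha\varepsilon)^2)$ episodes.

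## 1 Introduction

Reinforcement learning (RL) under partial observability is intractable in general. It becomes statistically tractable under the *revealing condition*, which asks that distinct distributions over latent states produce distinguishable observations (Jin et al., 2020; Liu et al., 2022). The sharpest algorithms for this setting fit an entire model. They therefore pay linearly in the number $O$ of observations, often the largest parameter of the problem.

A learner may only need to match the best of some candidate controllers. For contextual bandits, such a class $\Pi$ replaces $O$ by $\log|\Pi|$. Chen et al. (2023, Section 6.2) showed that this replacement fails for revealing POMDPs. Their hard instances have optimal policies that ignore all observations, yet they embed a uniformity test costing $\sqrt O$ episodes. This suggests a quantitative question:

> *What is a small policy class worth in a revealing POMDP? Must the learner still estimate the emission distributions, or is it enough to pay the price of testing them?*

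We answer this question as follows (see Table 1).

- **A sublinear algorithm** (Section 3.1). In a single-step revealing POMDP, all policies of a given finite class can be evaluated at the closeness testing rate. For a small class, the algorithm may finish before seeing most of the observation space.
- **A matching lower bound** (Section 3.2). The joint dependence on $(O,\log|\Pi|,\alpha,\varepsilon)$ is optimal. For action sequences, this raises the known exponent of $O$ from $1/2$ to $2/3$.
- **A separation from the multi-step case** (Section 4). Under two-step revealing, action sequences are as costly to compete with as all policies.

| Problem | Known upper bound | Known lower bound | This paper (tight) |
|---|---|---|---|
| 1-step, action sequences | $O/\gamma^2$ | $\sqrt O/\gamma^2$ | $O^{2/3}/\gamma^{4/3}+\sqrt O/\gamma^2$ |
| 1-step, $\log\lvert\Pi\rvert=\ell\le O$ | $O/\gamma^2$ | $\sqrt O/\gamma^2+\ell/\varepsilon^2$ | $O^{2/3}\ell^{1/3}/\gamma^{4/3}+\sqrt{O\ell}/\gamma^2$ |
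| 2-step, action sequences | $O/\gamma^2$ | $\sqrt O/\gamma^2$ | $O/\gamma^2$ |

*Table 1. Episodes needed to compete with $\Pi$, where $\gamma=\alpha\varepsilon$. Logarithms and $\mathrm{poly}(S,A,H)$ factors are suppressed. Section 2.2 gives the sources of the known bounds.*

### 1.1 Related work

**Revealing POMDPs.** Jin et al. (2020) and Liu et al. (2022) introduced the revealing conditions. Chen, Bai and Mei (2022) sharpened the upper bounds, and Chen et al. (2023) proved the lower bounds from which we start. Uehara et al. (2022) compete with classes of finite-window policies, given a class that contains their *value link functions*. We also use link functions, but construct their class from data and allow unbounded memory.

**Agnostic policy learning.** Without structural assumptions, importance sampling costs $A^H\log|\Pi|/\varepsilon^2$ episodes (cf. Kearns et al., 1999). Sekhari et al. (2021), Jia et al. (2023) and Krishnamurthy et al. (2025) seek guarantees independent of $O$. They establish obstructions using rich-observation combination locks, which inspire our contextual lock. Our algorithm borrows the deterministic scenarios of Ng and Jordan (2000), the elimination scheme of Jiang et al. (2017), and the spanners of Awerbuch and Kleinberg (2008).

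**Distribution testing.** The exponent $2/3$ for closeness testing goes back to Batu et al. (2013), Valiant (2011) and Chan et al. (2014). Diakonikolas et al. (2021) found the optimal dependence on the failure probability. We take two ideas from this literature: masking informative collisions by heavy symbols, and flattening a distribution with a preliminary sample (Diakonikolas and Kane, 2016). Guo et al. (2023) use closeness tests in POMDPs under stronger feedback, with repeated observations of the same latent state. We use ordinary episodes.

## 2 Preliminaries

**POMDPs.** A POMDP $M$ has horizon $H$ and state, observation and action spaces $\mathcal S,\mathcal O,\mathcal A$ of sizes $S,O,A$. The first state is drawn from $\mathbb T_0$. At step $h$ the agent sees $o_h\sim\mathbb O_h(\cdot|s_h)$ and picks $a_h$, after which $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$. Write $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. Rewards are known functions of $(o_h,a_h)$, with total $R(\tau_H)\in[0,1]$. A policy $\pi$ draws $a_h\sim\pi_h(\cdot|\tau_{h-1},o_h)$ and has value $V_M(\pi)=\mathbb E^\pi_M[R]$.

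**Learning goal.** The learner knows $S,O,A,H$, the revealing constant $\alpha$ defined below, and a finite policy class $\Pi$. It *$\varepsilon$-competes with $\Pi$* if, with probability at least $3/4$, its output satisfies
$$V_M(\pi^{\rm out})\ge\max_{\pi\in\Pi}V_M(\pi)-\varepsilon .$$
It may play and output policies outside $\Pi$.

### 2.1 Revealing POMDPs

Let $\mathbb M_{h,m}$ be the matrix whose $((\mathbf o,\mathbf a),s)$ entry is the probability of observing $\mathbf o\in\mathcal O^m$ when $\mathbf a\in\mathcal A^{m-1}$ is played from $s_h=s$.

**Definition 1** (Chen et al., 2023). *$M$ is $m$-step $\alpha$-revealing if for each $h\le H-m+1$ some matrix $\mathbb M^+_{h,m}$ satisfies $\mathbb M^+_{h,m}\mathbb M_{h,m}\mathbb T_{h-1}=\mathbb T_{h-1}$ and*
$$\|\mathbb M_{h,m}^+y\|_1\le\alpha^{-1}\Big(\sum_{\mathbf a}\|y(\cdot,\mathbf a)\|_1^2\Big)^{1/2}\quad\text{for all }y.$$

For $m=1$, the rows of this matrix are *decoders* $d_{h,s}:\mathcal O\to\mathbb R$ such that
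$$
\|d_{h,s}\|_\infty\le1/\alpha,\qquad \langle d_{h,s},\mathbb O_hx\rangle=x(s)\quad\text{for }x\in\operatorname{colspan}\mathbb T_{h-1}.\tag{1}
$$

### 2.2 Known upper and lower bounds

**Upper bounds.** In an $m$-step $\alpha$-revealing POMDP, a policy that is $\varepsilon$-optimal among all policies can be found within
$$\widetilde{\mathcal O}\big(S^2A^mH^3(O+SA)/(\alpha\varepsilon)^2\big)\tag{2}$$
episodes (Chen, Bai and Mei, 2022; stated as Theorem 3 in Chen et al., 2023).

**Lower bounds.** Theorems 4 and 5 of Chen et al. (2023) give $\Omega(\sqrt O/(\alpha\varepsilon)^2)$ for action sequences, provided $H$ is at least logarithmic. Their single-step result assumes $\alpha\le1/(5H)$. Contextual bandits give $\Omega(\log|\Pi|/\varepsilon^2)$ when $\log|\Pi|\le O$.

**Closeness testing.** Define
$$\mathsf n(O,\ell,\gamma)=\frac{O^{2/3}\ell^{1/3}}{\gamma^{4/3}}+\frac{\sqrt{O\ell}}{\gamma^2}.$$
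Deciding whether two unknown distributions on $O$ symbols are equal or $\gamma$-far, with failure probability $e^{-\ell}$, takes $\Theta(\mathsf n(O,\ell,\gamma)+\ell/\gamma^2)$ samples (Diakonikolas et al., 2021). We quote this only for comparison.

## 3 PAC bounds for the single-step case

### 3.1 Upper bound

Our main result evaluates the whole class at once. It is proved in Appendix B.

**Theorem 2** (Sublinear upper bound). *Let $\alpha,\varepsilon\in(0,1]$, let $\Pi$ be any finite class of randomized history-dependent policies, and put $\ell=1+\log|\Pi|$. On every single-step $\alpha$-revealing POMDP, Algorithm 1 uses at most*
$$\mathrm{poly}(S,A,H)\cdot\widetilde{\mathcal O}\Big(\mathsf n(O,\ell,\alpha\varepsilon)+\frac{\ell}{(\alpha\varepsilon)^2}\Big)$$
*episodes. With probability at least $0.95$, it returns for every $\pi\in\Pi$ an interval of length at most $\varepsilon$ containing $V_M(\pi)$.*

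Choosing the policy with the largest right endpoint $\varepsilon$-competes with $\Pi$. With the other parameters fixed, the cost is sublinear in $O$ whenever $\log|\Pi|\le O^{1-c}$ for some $c>0$. To our knowledge, no earlier guarantee for this problem is both sublinear in $O$ and polynomial in $S,A,H$. Taking $\alpha=1$ covers Block MDPs with no decoder class.

### 3.2 Lower bound

Our lower bounds assume
$$O\ge8,\qquad\varepsilon\le0.1,\qquad H\ge100\log\frac O{\alpha\varepsilon},\qquad\alpha\le\frac1{5\sqrt H}.\tag{3}$$
Importance sampling shows that some lower bound on $H$ is necessary.

**Theorem 3** (Matching lower bound). *Assume (3), and let $1\le L\le O/4$ be an integer. There is a class $\Pi$ of $2^{L(H-1)}$ deterministic memoryless policies with the following property. Any algorithm that $\varepsilon$-competes with $\Pi$ on all single-step $\alpha$-revealing POMDPs with $S=4$ and $A=2$ needs*
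$$T\ge c\cdot\mathsf n(O,L,\alpha\varepsilon)$$
*episodes, where $c>0$ is universal. For $L=1$, the class consists of action sequences.*

The proof is in Appendix C.

**Corollary 4** (Minimax rate). *Assume (3), $S\ge4$, $A\ge2$ and $\ell\ge H$. The minimax sample complexity over classes with $\log|\Pi|\le\ell$ equals $\mathsf n(O,\min\{\ell,O\},\alpha\varepsilon)$, up to logarithms and $\mathrm{poly}(S,A,H)$ factors.*

*Proof.* For the upper bound, use Theorem 2 if $\ell\le O$ and (2) otherwise. For the lower bound, take $L=\lfloor\min\{\ell/H,O/4\}\rfloor$ in Theorem 3, and add unreachable states and duplicate actions. ∎

**Implications.** The two terms of the rate cross at $\alpha\varepsilon=(\ell/O)^{1/4}$, where both equal $O$. The exponent $2/3$ therefore governs the whole sublinear regime. For action sequences, the $\sqrt O/(\alpha\varepsilon)^2$ bound of Chen et al. (2023) is tight in $(O,\alpha,\varepsilon)$ precisely when $\alpha\varepsilon\lesssim O^{-1/4}$.

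## 4 PAC lower bound for the multi-step case

When the state is revealed only through the correlation of consecutive observations, a small policy class no longer helps.

**Theorem 5** (No saving under two-step revealing). *Assume (3). Any algorithm that $\varepsilon$-competes with the class of action sequences on all $2$-step $\alpha$-revealing POMDPs with $S=8$ and $A=2$ needs $T\ge cO/(\alpha\varepsilon)^2$ episodes, where $c>0$ is universal.*

The proof is in Appendix D. The bound matches (2) in $(O,\alpha,\varepsilon)$. Chen et al. (2023) separated single-step from multi-step revealing through regret, with rates $\sqrt T$ and $T^{2/3}$. Theorems 2 and 5 separate them in PAC learning.

## 5 Proof overview

### 5.1 Construction of the algorithm

**Decoders from a sublinear sample.** A union bound over all decoders costs $O$, and $n\ll O$ samples do not suffice to estimate a decoder. We instead search in the span of at most $S$ flattened empirical histograms. Such functions vanish on most of $\mathcal O$. Nevertheless, one of them has nearly the same *expectations* as the true decoder under all explored distributions. Its variance is large, but the class has small metric entropy. Balancing the two yields $\mathsf n(O,\ell,\alpha\varepsilon)$.

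**Unbounded memory.** Two distributions of histories can have the same state marginal and still lead to different values. We therefore explore with *probes*, which are policies together with bounded weights on histories. Some weights are continuation values in deterministic POMDPs. Others are the algorithm's own rescaled empirical Bellman residuals. Each probe determines a vector in $\mathbb R^S$. Whenever a value is still uncertain, a new probe doubles the largest determinant among these vectors.

### 5.2 Construction of hard instances

We use a combination lock whose correct action depends on one of $L$ observed contexts. As in Chen et al. (2023), a rare state emits a slightly perturbed uniform distribution. We mix each emission with *decoys* drawn from a random Dirichlet distribution, which mask the informative collisions.

Without the perturbation, a learner opens the lock $\lceil L/2\rceil$ times in a row with probability $e^{-\Omega(LH)}$. A policy that opens it reliably thus yields a test with exponentially small false-alarm probability. This is why $\log|\Pi|$ plays the role of a confidence level.

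## 6 Discussions

### 6.1 The class must be known during exploration

Our algorithm uses $\Pi$ to decide where to explore, and this cannot be avoided.

**Proposition 6.** *Assume (3). Suppose a learner first plays $T$ episodes and only then receives a class of two policies. To $\varepsilon$-compete with every such class on all single-step $\alpha$-revealing POMDPs with $S=4$ and $A=2$, it needs $T\ge cO/(\alpha\varepsilon)^2$.*

The proof is in Appendix C.4.

### 6.2 Implications for the DEC approach

Guarantees based on the Decision-Estimation Coefficient (Foster et al., 2021) multiply an exploration cost by the log-size of the model class $\mathcal M$. For revealing POMDPs the exploration cost does not depend on $O$. Chen et al. (2023) deduced that $\log|\mathcal M|$ cannot be replaced by $\log|\Pi|$.

Theorem 2 shows that *geometric means* of the two do suffice in the single-step case. No general PAC theorem of this kind can hold. The family in Theorem 5 has $\log|\mathcal M|\lesssim HO$ and $\log|\Pi|\le H$, so it rules out $(\log|\mathcal M|)^{1-c}(\log|\Pi|)^c$ for every $c>0$.

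### 6.3 Remaining gaps

We have not optimized the polynomial in $S,A,H$, and our algorithm is not computationally efficient. For $1/(5\sqrt H)<\alpha\le1/5$, our lower bound retains the factor $O^{2/3}L^{1/3}$ but loses its dependence on $\varepsilon$ (Remark C.3).

## 7 Conclusion

Competing with a policy class in a single-step revealing POMDP costs as much as a high-confidence closeness test on the observation space. Under two-step revealing, or when the class arrives after exploration, the cost returns to that of model-based learning. It remains open whether the sublinear rate can be attained efficiently given an optimization oracle for $\Pi$.

## A Technical tools

**Lemma A.1** (Barycentric spanners). *Let a finite set $X$ span a $d$-dimensional space, and let $b_1,\dots,b_d\in X$ maximize the absolute determinant. Write vectors in the span as $x=\sum_ic_i(x)b_i$. Replacing $b_i$ by $x$ multiplies the determinant by $c_i(x)$. In particular, $|c_i|\le1$ on $X$.*

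This is Cramer's rule. The next lemma collects standard concentration bounds.

**Lemma A.2.**

*(a) If $|Y|\le b$ and $\mathbb EY^2\le v$, the mean of $n$ independent copies is within $\sqrt{2vt/n}+2bt/n$ of $\mathbb EY$ with probability at least $1-2e^{-t}$.*

*(b) If $X$ is a sum of independent indicators, each of $\mathbb EX\le2(X+t)$ and $X\le2(\mathbb EX+t)$ holds with probability at least $1-e^{-t}$.*

*(c) If $\bar\nu$ is the mean of $K$ independent uniform signs, then $\mathbb Ee^{t\bar\nu^2}\le(1-2t/K)^{-1/2}$ for $0\le t<K/2$.*

**Lemma A.3** (Truncation). *Let $N\sim\mathrm{Bin}(n,p^2)$. If $0\le Y\le e^N$, and $Y\le y$ whenever $N\le7np^2$, then $\mathbb EY\le1+y$.*

*Proof.* We have $\mathbb E[e^N1\{N>7np^2\}]\le e^{-7np^2}\mathbb Ee^{2N}\le\exp((e^2-8)np^2)\le1$. ∎

## B Proof of Theorem 2

### B.1 Construction of the algorithm

Throughout, $M$ is the true model. We append a dummy observation $o_{H+1}$ to each episode.

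**Parameters.** For an integer $n$ and a sufficiently large universal constant $C$, set
$$
\eta=\frac{\varepsilon}{24HS^2A},\quad\beta=4SA\eta,\quad\bar k=\lceil HS\log_2n\rceil+1,\quad B=\bar kHA,\quad J=100\bar kH,
$$
$$
\iota=\log(JO),\qquad\Lambda=CS\big(\ell+\bar k+SAH\log(2SAO)\big),\qquad\rho=\min\{1,O/n\},
$$
$$
G=\frac{\sqrt{B+O\iota/n}}{\alpha},\qquad\lambda^2=\frac{2JS^2\Lambda}{n}+\sqrt{\frac{2JSB\rho\Lambda}{n}}.
$$
Take the least $n\ge1$ such that
$$36\sqrt S\,G\lambda\le\eta.\tag{4}$$
In particular, $\sqrt{2\Lambda/n}\le\lambda\le\eta$ and $n\eta\ge1$.

**Continuation values.** Let $\tau$ be any history of length $h-1$, reachable or not. Let $V^\pi_{h,s}(\tau)$ be the expectation of $R$ when $\tau$ is continued by running $\pi$ in $M$ from $s_h=s$. With $V^\pi_{H+1,s}=R$,
$$
V^\pi_{h,s}(\tau)=\sum_{o,a,s'}\mathbb O_h(o|s)\,\pi_h(a|\tau,o)\,\mathbb T_h(s'|s,a)\,V^\pi_{h+1,s'}(\tau,o,a).\tag{5}
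$$

Let $\mathcal V_h^\pi$ be the set of the analogous functions of $\tau$, over all $s$ and all POMDPs on the same spaces with deterministic emissions and transitions. This set is known to the learner, and $|\mathcal V_h^\pi|\le S\cdot O^{SH}S^{SAH}$.

An episode uses each emission or transition distribution at most once. Sampling all of them in advance therefore shows that
$$V^\pi_{h,s}\in\operatorname{conv}\mathcal V^\pi_h,\qquad V_M(\pi)\in\operatorname{conv}\mathcal V_1^\pi.\tag{6}$$

Let $\mathcal K_h^\pi$ consist of the functions $\Gamma(\tau,o)=\pi_h(a|\tau,o)v(\tau,o,a)$ with $a\in\mathcal A$ and $v\in\mathcal V^\pi_{h+1}$. Their sections define two more known finite classes:
$$
\mathcal G_h=\{\Gamma(\tau,\cdot):\pi\in\Pi,\ \Gamma\in\mathcal K^\pi_h,\ \tau\in(\mathcal O\times\mathcal A)^{h-1}\},
$$
$$
\Psi^\pi_h=\mathcal V_h^\pi\cup\{\Gamma(\cdot,o):\Gamma\in\mathcal K_h^\pi,\ o\in\mathcal O\}.
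$$

**Probes.** A *probe* at step $h$ is a pair $u=(\pi,\psi)$, where $\psi$ maps histories of length $h-1$ to $[-1,1]$. Put
$$x(u)=\mathbb E_M^\pi[\psi(\tau_{h-1})\mathbf e_{s_h}].$$
This vector is linear in $\psi$, lies in $\operatorname{colspan}\mathbb T_{h-1}$, and has $\ell_1$ norm at most one.

The *extension* $u\cdot(g,a)$ is the probe at step $h+1$ that follows $\pi$, forces $a_h=a$, and has weight $\psi(\tau_{h-1})g(o_h)$. Thus
$$x(u\cdot(g,a))(s')=\sum_{s,o}x(u)(s)\,\mathbb O_h(o|s)\,g(o)\,\mathbb T_h(s'|s,a).\tag{7}$$

The algorithm keeps a list $\mathcal P$ of policies and finite sets $\mathcal U_h$ of probes whose policies lie in $\mathcal P$. For $2\le h\le H$, write
$$\overline{\mathcal U}_h=\mathcal U_h\cup\{u\cdot(g,a):u\in\mathcal U_{h-1},\ g\in\mathcal G_{h-1},\ a\in\mathcal A\}.$$

**Data.** A *batch* contains one episode of each type $(\pi,h,a)\in\mathcal P\times[H]\times\mathcal A$. Such an episode follows $\pi$, except that it plays $a$ at step $h$. A batch has at most $B$ episodes. Each round collects three fresh datasets $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of $n$ batches each.

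**Decoder classes.** For $2\le h\le H$, put
$$w_h(o)=\frac{\iota+\#\{\text{episodes in }\mathcal D_1\text{ with }o_h=o\}}n,\qquad\|f\|_{w_h}^2=\sum_ow_h(o)f(o)^2,$$
and define the norm
$$N_h(f)=4\sqrt{\Lambda/n}\,\|f\|_{w_h}+4(\Lambda/n)\|f\|_\infty.$$

For each $u\in\overline{\mathcal U}_h$, fix an episode type that follows the policy of $u$ before step $h$. Let $\widetilde p_u$ be the average of $\psi(\tau_{h-1})\mathbf e_{o_h}$ over the $n$ episodes of this type in $\mathcal D_2$, where $\psi$ is the weight of $u$. Its mean is $p_u=\mathbb O_hx(u)$.

Let $\mathcal F_h$ contain all $f$ with $N_h(f)\le\eta$ that are linear combinations of at most $S$ of the functions $\widetilde p_u/w_h$. At the endpoints, set $\mathcal F_1=\mathcal F_{H+1}=\{1\}$.

**Candidates.** A *candidate* for $\pi$ is a sequence $W=(W_1,\dots,W_{H+1})$. Here $W_1\in\operatorname{conv}\mathcal V_1^\pi$ is a number, $W_{H+1}=R$, and for $2\le h\le H$,
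$$W_h(\tau,o)=\sum_{s}v_{h,s}(\tau)f_{h,s}(o),\qquad v_{h,s}\in\operatorname{conv}\mathcal V_h^\pi,\quad f_{h,s}\in\mathcal F_h .$$
We regard $W_1$ and $W_{H+1}$ as one-term sums of the same form. The residual of $W$ at a history $\tau$ is
$$F^W_{h,\tau}(o,a,o')=\tfrac1AW_h(\tau,o)-\pi_h(a|\tau,o)\,W_{h+1}\big((\tau,o,a),o'\big).$$

For a function $F(o,a,o')$, a vector $x\in\mathbb R^S$ and a probe $u=(\pi',\psi)\in\mathcal U_h$, define
$$
\mathsf E_h(x;F)=\sum_{s,a}x(s)\,\mathbb E_M[F(o_h,a,o_{h+1})\mid s_h=s,\operatorname{do}(a_h=a)],
$$
$$
\widehat{\mathsf E}_h(u;F)=\sum_a\widehat{\mathbb E}_{\pi',h,a}\big[\psi(\tau_{h-1})F(o_h,a,o_{h+1})\big].
$$
Here $\widehat{\mathbb E}_{\pi',h,a}$ averages over the episodes of that type in $\mathcal D_3$. For fixed $F$, the second quantity has mean $\mathsf E_h(x(u);F)$.

Call $W$ *feasible* if
$$|\widehat{\mathsf E}_h(u;F^W_{h,\tau})|\le\beta\qquad\text{for all }h\in[H],\ u\in\mathcal U_h,\ \tau\in(\mathcal O\times\mathcal A)^{h-1}.$$
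The history $\tau$ in this constraint is a parameter, unrelated to the sampled history $\tau_{h-1}$. The set of feasible candidates is compact.

> **Algorithm 1.** Start with $\mathcal P$ and all $\mathcal U_h$ empty. Repeat for at most $\bar k$ rounds:
>
> 1. Collect $\mathcal D_1,\mathcal D_2,\mathcal D_3$ and form the classes $\mathcal F_h$.
> 2. For each $\pi\in\Pi$, let $I(\pi)=[\min W_1,\max W_1]$, taken over its feasible candidates. Declare failure if some policy has none.
> 3. If all these intervals have length at most $\varepsilon$, return them.
> 4. Otherwise choose $\pi$ with a longer interval, and feasible $W^-,W^+$ attaining its endpoints. Add $\pi$ to $\mathcal P$. To each $\mathcal U_h$ add
>    - $(\pi,\psi)$ for every $\psi\in\Psi_h^\pi$;
>    - $(\pi,\psi_{u,W})$ for every old $u\in\mathcal U_h$ and $W\in\{W^-,W^+\}$, where $\psi_{u,W}(\tau)=\widehat{\mathsf E}_h(u;F^W_{h,\tau})/\beta$.

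Feasibility ensures that $|\psi_{u,W}|\le1$.

### B.2 Guarantee for one round and proof of Theorem 2

Let $\Delta_h$ be the largest absolute determinant of $S$ vectors from
$$\{x(u):u\in\mathcal U_h\}\cup\{\mathbf e_s/n:s\in\mathcal S\}.$$
It never decreases, and Hadamard's inequality gives $n^{-S}\le\Delta_h\le1$.

**Proposition B.1.** *Conditional on the earlier rounds, the following hold in any round with probability at least $1-5H/J$.*

1. *For every $\pi\in\Pi$, some feasible candidate has $W_1=V_M(\pi)$.*
2. *If step 4 is executed, it more than doubles some $\Delta_h$.*

*Proof of Theorem 2.* Both claims hold in all rounds with probability at least $1-5H\bar k/J=0.95$. Step 4 is then executed at most $HS\log_2n<\bar k$ times. So the algorithm returns, and its intervals are valid by Claim 1.

It uses at most $3\bar kBn$ episodes, and it remains to bound $n$. Up to a factor polynomial in $S,A,H$ and $\log(2On)$, the quantity $\alpha^2G^2\lambda^2$ is at most
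$$
\Big(1+\frac On\Big)\Big(\frac\ell n+\sqrt{\frac{\rho\ell}n}\Big)\le\frac\ell n+\frac{O\ell}{n^2}+\frac{\sqrt{O\ell}}n+\frac{O\sqrt\ell}{n^{3/2}}.
$$
Put $\gamma=\alpha\varepsilon$. If $\kappa\ge1$ and $n\ge\kappa(\mathsf n(O,\ell,\gamma)+\ell/\gamma^2)$, each term on the right is at most $\gamma^2/\kappa$. Hence (4) holds for some $\kappa$ polynomial in $S,A,H$ and $\log(2O\ell/\gamma)$. ∎

In the rest of this appendix we fix a round and condition on the earlier ones.

### B.3 Decoders from a sublinear sample

Let $\bar p_h$ be the sum of the laws of $o_h$ over the episodes in one batch. Its total mass is at most $B$.

**Lemma B.2.** *Fix $2\le h\le H$. With probability at least $1-4/J$ over $\mathcal D_1,\mathcal D_2$, we have $\bar p_h\le2w_h$, and for every $s$ there is $f_{h,s}\in\mathcal F_h$ such that*
$$|\langle f_{h,s},\mathbb O_hx(u)\rangle-x(u)(s)|\le\eta\qquad\text{for all }u\in\overline{\mathcal U}_h.\tag{8}$$

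*Proof.* We omit the index $h$. Apply Lemma A.2(b) with $t=\iota$ to the count of each symbol in $\mathcal D_1$ and in $\mathcal D_2$. Each $|\widetilde p_u|$ is dominated by the unweighted counts of $\mathcal D_2$ divided by $n$. So, except with probability $2/J$,
$$\bar p\le2w,\qquad|\widetilde p_u|\le2\bar p+2\iota/n\le6w\quad\text{for all }u.\tag{9}$$

Choose a barycentric spanner $p_{u_1},\dots,p_{u_r}$ of $\{p_u:u\in\overline{\mathcal U}\}$. It has $r\le S$ elements and does not depend on this round's data. If $r=0$, then $f=0$ works by (1).

Otherwise, let $Q$ have columns $p_{u_i}/\sqrt w$, and let $Q+Z$ have columns $\widetilde p_{u_i}/\sqrt w$. Let $P$ be the orthogonal projection onto the column space of $Q$.

Condition on a $\mathcal D_1$ with $\bar p\le2w$. For each column $Z_i$ and each fixed unit vector $e$,
$$\mathbb E\langle e,Z_i\rangle^2\le\frac1n\sum_o\frac{\bar p(o)e(o)^2}{w(o)}\le\frac2n.$$
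Summing over an orthonormal basis of the range of $P$ gives $\mathbb E\|PZ\|_F^2\le2S^2/n$. Summing the first inequality over coordinate vectors, and using $w\ge1/n$, gives
$$\mathbb E\|Z\|_F^2\le\frac Sn\min\{2O,Bn\}\le2SB\rho.$$
By Markov's inequality and the definition of $\lambda$, except with probability $2/J$,
$$\|PZ\|\le\lambda,\qquad\sqrt{\Lambda/n}\,\|Z\|\le\lambda^2.\tag{10}$$

Assume (9) and (10). For every $\vartheta\in\mathbb R^r$,
$$
\vartheta^\top\big(Q^\top(Q+Z)+\lambda^2I\big)\vartheta\ge\|Q\vartheta\|^2-\lambda\|Q\vartheta\|\|\vartheta\|+\lambda^2\|\vartheta\|^2\ge\tfrac12\big(\|Q\vartheta\|^2+\lambda^2\|\vartheta\|^2\big).
$$
The matrix on the left is therefore invertible. Put $y=\sqrt w\,d_s$, so that $\|y\|\le G$ by (1), and solve
$$\big(Q^\top(Q+Z)+\lambda^2I\big)\vartheta=Q^\top y.$$
The preceding inequality gives $\|Q\vartheta\|^2+\lambda^2\|\vartheta\|^2\le2G\|Q\vartheta\|$. Hence $\|Q\vartheta\|\le2G$ and $\lambda\|\vartheta\|\le G$.

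Set $f=\sum_i\vartheta_i\widetilde p_{u_i}/w$. The vector with entries $\langle f-d_s,p_{u_i}\rangle$ equals
$$Q^\top(Q+Z)\vartheta-Q^\top y=-\lambda^2\vartheta.$$
The spanner property now gives $|\langle f-d_s,p_u\rangle|\le\sqrt S\,G\lambda\le\eta$ for every $u$. By (1), this is (8).

Finally, $\|f\|_w=\|(Q+Z)\vartheta\|\le2G+\|Z\|G/\lambda$, and (9) gives $\|f\|_\infty\le6\sqrt S\,G/\lambda$. Using (10) and $\sqrt S\Lambda/n\le\lambda^2$, we obtain
$$N(f)\le4(2+1+6)G\lambda\le\eta.$$
Thus $f\in\mathcal F$. ∎

### B.4 Uniform concentration

We need one more class of test functions, which appears only in the analysis. Let $b_{h,1},\dots,b_{h,S}$ attain $\Delta_h$ at the start of the round, and let $c_{h,i}$ be their coordinate functionals. Define
$$x^\pi_h(\tau)=\mathbb E^\pi_M[1\{\tau_{h-1}=\tau\}\mathbf e_{s_h}],\qquad m^\pi_{h,i}(\tau)=c_{h,i}(x_h^\pi(\tau)).$$
By linearity, every probe $(\pi,\psi)$ at step $h$ satisfies
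$$\sum_\tau m^\pi_{h,i}(\tau)\psi(\tau)=c_{h,i}\big(x(\pi,\psi)\big).\tag{11}$$

Consider the functions $\frac12\sum_\tau m^\pi_{h,i}(\tau)\Gamma(\tau,\cdot)$ for $\pi\in\Pi$, $i\le S$ and $\Gamma\in\mathcal K_h^\pi$. Let $\mathcal G^\star_h$ consist of those with supremum norm at most one. This class depends on $M$ but not on this round's data.

Call $F$ *regular at step $h$* if
$$F(o,a,o')=\frac1A\sum_st_sf_s(o)-\sum_sg_{a,s}(o)f'_s(o'),$$
where each sum has at most $S$ terms, $|t_s|\le1$, $f_s\in\mathcal F_h$, $f_s'\in\mathcal F_{h+1}$, and $g_{a,s}\in\operatorname{conv}(\mathcal G_h\cup\mathcal G_h^\star)$. Every residual $F^W_{h,\tau}$ is regular. All functions in the classes $\mathcal F_h$ are bounded by $n\eta$, so a regular $F$ satisfies
$$|\mathsf E_h(\mathbf e_s/n;F)|\le2SA\eta=\beta/2.\tag{12}$$

**Lemma B.3.** *Condition on $\mathcal D_1,\mathcal D_2$ such that $\bar p_h\le2w_h$ for all $2\le h\le H$. For each $h\in[H]$, with probability at least $1-1/J$,*
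$$|\widehat{\mathsf E}_h(u;F)-\mathsf E_h(x(u);F)|\le\beta/2\qquad\text{for all }u\in\mathcal U_h\text{ and all regular }F.\tag{13}$$

*Proof.* Fix $u=(\pi',\psi)\in\mathcal U_h$ and $a$. By linearity, it suffices that the empirical means of the following variables all be $\eta$-accurate:
$$\psi(\tau_{h-1})f(o_h)\quad(f\in\mathcal F_h),$$
$$\psi(\tau_{h-1})g(o_h)f(o_{h+1})\quad(g\in\mathcal G_h\cup\mathcal G^\star_h,\ f\in\mathcal F_{h+1}).$$
Indeed, the error in (13) is then at most $(S+SA)\eta\le\beta/2$.

For the endpoint classes $\{1\}$, Hoeffding's inequality gives error at most $\sqrt{2\Lambda/n}\le\eta$, except with probability $2e^{-\Lambda}$.

Otherwise, fix $g$ and one of the subspaces defining the relevant class, and let $w$ and $N$ be the corresponding weights and norm. For fixed $f$, the variable is bounded by $\|f\|_\infty$ and has second moment at most $2\|f\|_w^2$. By Lemma A.2(a), its error is at most $N(f)/2$, except with probability $2e^{-\Lambda}$.

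The unit ball of $N$ in this subspace has a $1/2$-net of size at most $5^S$. The error is linear in $f$, so the bound on this net implies that the error is at most $N(f)$ on the whole subspace.

For the union bound, we have
$$|\mathcal U_h|\le3^{\bar k}\max_\pi|\Psi^\pi_h|,\qquad|\mathcal G_h|+|\mathcal G_h^\star|\le|\Pi|\,A\big((OA)^H+S\big)\max_\pi|\mathcal V^\pi_{h+1}|.$$
There are at most $(1+|\overline{\mathcal U}_h|)^S$ subspaces at step $h$. The logarithm of the number of events is thus at most a universal constant times $S(\ell+\bar k+SAH\log(2SAO))$. Taking $C$ large enough completes the proof. ∎

### B.5 Proof of Proposition B.1

Assume that the conclusions of Lemmas B.2 and B.3 hold at all steps. This has probability at least $1-5H/J$.

**Claim 1.** Take $W_1=V_M(\pi)$, and for $2\le h\le H$ take
$$W_h(\tau,o)=\sum_sV^\pi_{h,s}(\tau)f_{h,s}(o),$$
with $f_{h,s}$ from Lemma B.2. By (6), this is a candidate.

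Fix $u\in\mathcal U_h$ and $\tau$, and first suppose that $1<h<H$. Put
$$g_{a,s'}(o)=\pi_h(a|\tau,o)V^\pi_{h+1,s'}(\tau,o,a),$$
which belongs to $\operatorname{conv}\mathcal G_h$. Then
$$
\mathsf E_h(x(u);F^W_{h,\tau})=\sum_sV^\pi_{h,s}(\tau)\langle f_{h,s},\mathbb O_hx(u)\rangle-\sum_{a,s'}\big\langle f_{h+1,s'},\mathbb O_{h+1}x(u\cdot(g_{a,s'},a))\big\rangle.
$$

Let $v=\sum_sV^\pi_{h,s}(\tau)x(u)(s)$. By (8), the first sum is within $S\eta$ of $v$. By (8) and convexity, the second is within $SA\eta$ of
$$\sum_{a,s'}x(u\cdot(g_{a,s'},a))(s'),$$
which equals $v$ by (5) and (7).

For $h=1$, the contribution of $W_1$ is exactly $v$, since $x(u)$ is a multiple of the initial distribution. For $h=H$, the subtracted term is exactly $v$ by (5). The remaining terms are bounded as above.

In all cases $|\mathsf E_h(x(u);F^W_{h,\tau})|\le\beta/2$. By (13), $W$ is feasible.

**Claim 2.** Let $\pi$ be the policy chosen in step 4, and suppose that no $\Delta_h$ more than doubles. By Lemma A.1 and (11), each added probe $(\pi,\psi)$ at step $h$ satisfies
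$$\Big|\sum_\tau m^\pi_{h,i}(\tau)\psi(\tau)\Big|\le2\qquad\text{for all }i.\tag{14}$$

Fix $W\in\{W^-,W^+\}$ and put $\overline F_{h,i}=\sum_\tau m^\pi_{h,i}(\tau)F^W_{h,\tau}$. Telescoping along an episode of $\pi$, and then expanding in the basis $b_{h,i}$, gives
$$
W_1-V_M(\pi)=\sum_{h=1}^H\sum_\tau\mathsf E_h\big(x^\pi_h(\tau);F^W_{h,\tau}\big)=\sum_{h=1}^H\sum_{i=1}^S\mathsf E_h(b_{h,i};\overline F_{h,i}).\tag{15}
$$

The function $\overline F_{h,i}/2$ is regular. Its coefficients $t_s$ have absolute value at most one, by (14) applied to $\psi\in\mathcal V_h^\pi$. Its functions $g_{a,s}$ lie in $\operatorname{conv}\mathcal G^\star_h$, by (14) applied to $\psi=\Gamma(\cdot,o)$ for every $\Gamma\in\mathcal K_h^\pi$ and $o$.

We now bound each term of (15). If $b_{h,i}=\mathbf e_s/n$, its absolute value is at most $\beta$ by (12). Otherwise $b_{h,i}=x(u)$ for an old probe $u$, and (13) and (14) give
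$$
|\mathsf E_h(x(u);\overline F_{h,i})|\le|\widehat{\mathsf E}_h(u;\overline F_{h,i})|+\beta=\beta\Big|\sum_\tau m^\pi_{h,i}(\tau)\psi_{u,W}(\tau)\Big|+\beta\le3\beta.
$$

Hence $|W_1-V_M(\pi)|\le3HS\beta=\varepsilon/2$ for both candidates. This contradicts $W_1^+-W_1^->\varepsilon$. ∎

## C Proof of Theorem 3

### C.1 Construction of hard instances and proof of Theorem 3

Fix the number $T$ of episodes, and put
$$D=H-1,\qquad p=3\varepsilon,\qquad\sigma=5\alpha,\qquad k=\lceil L/2\rceil,\qquad n=T+k.$$
By (3), $\sigma^2H\le1$ and $H\ge400$. Let $K$ be the largest multiple of $L$ not exceeding $O/4$, so that $K\ge O/8$. Fix a *context map* $i:[K]\to[L]$ with fibers of equal size.

**Model parameters.** Independently for each $h\le D$, draw a uniform password $\theta_h\in\{\pm1\}^L$, a uniform $\mu_h\in\{\pm1\}^K$, and $q_h\sim\mathrm{Dirichlet}(n/K,\dots,n/K)$ on $[K]$.

**Transition dynamics.** States are pairs $(z,b)\in\{0,1\}\times\{\pm1\}$, and actions are $\pm1$. The $b_h$ are independent uniform signs, $z_1\sim\mathrm{Bernoulli}(p)$, and
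$$z_{h+1}=z_h1\{a_h=b_h\}.$$
When $L=1$, we instead set $b_h=\theta_h(1)$ for $h\le D$.

**Emission dynamics.** At step $h\le D$, the observation is $(j,\zeta,\xi)\in[K]\times\{\pm1\}^2$. A hidden fair coin $e$ selects one of two cases.

- If $e=1$ (*genuine*), then $j$ is uniform and $\xi$ has conditional mean $\sigma z\mu_h(j)$.
- If $e=0$ (*decoy*), then $j\sim q_h$ and $\xi$ is uniform.

In both cases $\zeta=b\,\theta_h(i(j))$. The observation at step $H$ displays the state.

**Reward and policy class.** The reward is $z_H$. Let $\Pi$ consist of the policies $\pi_\theta$ that play $a_h=\zeta_h\theta_h(i(j_h))$ for $h\le D$. When $L=1$ we have $\zeta_h\equiv1$, and we take $\pi_\theta$ to be the action sequence $\theta$.

Call an episode *correct* if its first $D$ actions agree with the true $\pi_\theta$. Only correct episodes earn reward, and $V_M(\pi_\theta)=p$. A successful learner must therefore attain value $2\varepsilon$.

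**Revealing condition.** The statistic $\hat z=2\xi\mu_h(j)/\sigma$ has mean $z$, and $\zeta\theta_h(i(j))$ equals $b$. The states $(1,b)$ and $(0,b)$ thus have decoders
$$1\{\zeta\theta_h(i(j))=b\}\,\hat z\qquad\text{and}\qquad1\{\zeta\theta_h(i(j))=b\}\,(1-\hat z).$$
They form a left inverse of $\mathbb O_h$ whose columns have $\ell_1$ norm at most $1+4/\sigma\le1/\alpha$.

**Reference experiment.** The *muted* model is identical to $M$, except that its last observation always reports $z_H=0$. The two models can be coupled to agree until the first correct episode.

A *tape* $X=(j_{t,h},\xi_{t,h})_{t\le n,h\le D}$ records these coordinates of $n$ episodes in which $z$ stays at its initial value. Let $\mathbb P$ be its law, averaged over $\mu$ and $q$. The tape is independent of $\theta$.

Given $(\theta,X)$, one can simulate $n$ episodes of any learner in the muted model. In episode $t$ at step $h$, show $j_{t,h}$ and a fresh uniform $\zeta$ (or $\zeta=1$ if $L=1$). Show $\xi_{t,h}$ if all earlier actions of the episode agree with $\pi_\theta$, and a fresh uniform sign otherwise.

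Let $\mathbb Q$ be the law of a tape with the same distribution of indices $j$ but independent uniform signs $\xi$. Under $\mathbb Q$, the simulated transcript is independent of $\theta$.

**Lemma C.1** (From testing to learning). *Suppose $T\le O/(\alpha\varepsilon)^2$ and $1+\chi^2(\mathbb P\|\mathbb Q)\le e^{kD/16}$. Under the prior, the probability that a $T$-episode learner plays a correct episode or outputs a policy of value at least $2\varepsilon$ is at most $1/10$.*

**Lemma C.2** (Bound on the $\chi^2$-divergence).
$$1+\chi^2(\mathbb P\|\mathbb Q)\le2\exp\Big(7D(\sigma p)^4\frac{n^2}K\min\Big\{1,\frac{4n}K\Big\}\Big).$$

*Proof of Theorem 3.* Suppose that $T\le c\,\mathsf n(O,L,\alpha\varepsilon)$. For $c\le1/2$, this implies $T\le O/(\alpha\varepsilon)^2$. Since $\log2\le kD/32$, the two lemmas rule out success as soon as
$$7(\sigma p)^4\frac{n^2}K\min\Big\{1,\frac{4n}K\Big\}\le\frac k{32}.\tag{16}$$

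If $T\le k$, the left side is at most $28\sigma^4k\le k/32$. Otherwise $n\le2T$, and at least one of
$$\frac{(\alpha\varepsilon)^4n^2}O\le16c^2L,\qquad\frac{(\alpha\varepsilon)^4n^3}{O^2}\le64c^3L$$
holds. Since $\sigma p=15\alpha\varepsilon$, $K\ge O/8$ and $k\ge L/2$, either one implies (16) for a small universal $c$. ∎

### C.2 Proof of Lemma C.1

We first show that, under $\mathbb Q$, any fixed $k$ episodes are all correct with probability at most $e^{-kD/8}$.

Let $U$ be the number of distinct pairs $(h,i(j_{t,h}))$ in these episodes. The transcript is independent of $\theta$, so the probability is at most $\mathbb E2^{-U}$. Condition on $q$ and expose the $kD$ indices in order. Before each draw, at most $k-1\le L/2$ contexts have appeared at that step. The draw is therefore genuine and has a new context with probability at least $1/4$. It follows that
$$\mathbb E2^{-U}\le(7/8)^{kD}\le e^{-kD/8}.$$

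Now run the learner in the muted model. Let $\pi^t$ be its policy in episode $t$, and put $\pi^{T+1}=\pi^{\rm out}$. Let $Y_t$ be the probability, given the model and $\pi^t$, that an episode of $\pi^t$ is correct.

Consider the modified learner that follows the original for $t-1$ episodes and then repeats $\pi^t$ for $k$ episodes. It uses at most $n$ episodes, and its last $k$ are all correct with probability $\mathbb EY_t^k$. Jensen's inequality and Cauchy–Schwarz give
$$(\mathbb EY_t)^k\le\mathbb EY_t^k\le\sqrt{(1+\chi^2(\mathbb P\|\mathbb Q))\,e^{-kD/8}}\le e^{-kD/32}.$$
By (3), $\mathbb EY_t\le e^{-D/32}\le(\alpha\varepsilon/O)^3$.

The real and muted runs agree until a correct episode occurs, and in the muted run $V_M(\pi^{\rm out})\le Y_{T+1}$. A union bound and Markov's inequality therefore bound the required probability by
$$\Big(T+\frac1{2\varepsilon}\Big)\Big(\frac{\alpha\varepsilon}O\Big)^3\le\frac1{10}.\qquad∎$$

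### C.3 Proof of Lemma C.2

We use Ingster's second-moment method, conditionally on the indices. Let $z_t$ be the initial value of $z$ in episode $t$. The likelihood ratio is
$$\frac{d\mathbb P}{d\mathbb Q}(j,\xi)=\mathbb E_{z,e,\mu\mid j}\prod_{t,h}\big(1+\sigma z_te_{t,h}\mu_h(j_{t,h})\xi_{t,h}\big).$$

Let $(z',e',\mu')$ be a conditionally independent copy given $j$. Put $\mathcal I=\{t:z_t=z'_t=1\}$. This set is independent of $(j,e,e',\mu,\mu')$, and its size $N$ has law $\mathrm{Bin}(n,p^2)$.

Square the likelihood ratio and average over $\xi$. Given $\mathcal I$, the $D$ steps are independent and identically distributed. Thus
$$1+\chi^2(\mathbb P\|\mathbb Q)=\mathbb E\,\Phi(\mathcal I)^D,\qquad\Phi(\mathcal I)=\mathbb E\prod_{t\in\mathcal I}\big(1+\sigma^2e_te'_t\nu(j_t)\big).$$
The inner expectation concerns a single step, and $\nu=\mu\mu'$ is a uniform sign vector.

Expand the product over subsets $I\subseteq\mathcal I$. The average over $\nu$ vanishes unless $I$ can be split into pairs with equal indices. Write $E_I$ for the event that all draws in $I$ are genuine. Then
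$$
\Phi(\mathcal I)\le\sum_{r\ge0}\sigma^{4r}\sum_{\mathfrak m}\mathbb E\big[1\{\text{every pair of }\mathfrak m\text{ has equal indices}\}\Pr(E_I\mid j)^2\big],\tag{17}
$$
where $\mathfrak m$ ranges over matchings of $r$ pairs in $\mathcal I$, and $I$ is the set covered by $\mathfrak m$.

We bound one of the two posterior factors pointwise. Let $n_x$ be the number of decoys with index $x$, and put $n_0=\sum_xn_x$. In terms of rising factorials,
$$\Pr(e,j)=2^{-n}K^{-(n-n_0)}\frac{\prod_x(n/K)^{\overline{n_x}}}{n^{\overline{n_0}}}.$$
Relabeling two genuine draws with index $x$ as decoys multiplies this probability by
$$K^2\,\frac{(n/K+n_x)(n/K+n_x+1)}{(n+n_0)(n+n_0+1)}\ge\frac K{4n}.$$
Relabeling all $r$ pairs of $\mathfrak m$ is an injective map on $E_I$. Therefore, on the event in (17),
$$\Pr(E_I\mid j)\le\min\{1,4n/K\}^r.$$

The remaining factor averages to the probability that all $2r$ draws are genuine and each pair has equal indices. This probability is $(4K)^{-r}$. There are at most $(N^2/2)^r/r!$ matchings, so
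$$\Phi(\mathcal I)\le\exp\Big(\frac{\sigma^4N^2}{8K}\min\Big\{1,\frac{4n}K\Big\}\Big).\tag{18}$$
We also have $\Phi(\mathcal I)^D\le(1+\sigma^2)^{ND}\le e^N$. Lemma A.3 completes the proof. ∎

**Remark C.3.** Replace the last condition in (3) by $\alpha\le1/5$, and assume $L\le O/64$. Using $N\le n$ in (18) gives $1+\chi^2\le\exp(Dn^3/(2K^2))$. Lemma C.1 then applies whenever $n\le(kK^2)^{1/3}/2$. Since $k\le K/8$, this yields $T\ge cO^{2/3}L^{1/3}$.

### C.4 Proof of Proposition 6

Use the construction with $L=\lfloor O/4\rfloor$, and suppose that $T\le cO/(\alpha\varepsilon)^2$ for small $c$. By Lemma C.1 and (16), the real and muted runs agree with probability at least $0.9$.

Let $\theta'$ be obtained from $\theta$ by negating $\theta_D$, and let $M'$ be the corresponding model. After exploration, give the learner the unordered pair $\{\pi_\theta,\pi_{\theta'}\}$. This pair and the law of the muted transcript are the same under $M$ and $M'$.

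For any policy $\pi$, the law of $(\tau_D,z_D)$ is the same in both models, and $a_D$ is the correct action in exactly one of them. Hence $V_M(\pi)+V_{M'}(\pi)\le p=3\varepsilon$, so no policy attains $2\varepsilon$ in both. The learner succeeds with probability at most $1/2+1/10<3/4$. ∎

## D Proof of Theorem 5

### D.1 Construction of hard instances

Keep $D,p,\sigma$ from Appendix C, and put $K=\lfloor O/4\rfloor$, $k=1$ and $n=T+1$.

**Model parameters.** Draw $\theta\in\{\pm1\}^D$ and $\mu^{\rm in}_h,\mu_h^{\rm out}\in\{\pm1\}^K$ for $h\le D$, independently and uniformly.

**Transition dynamics.** States are triples $(z,b^{\rm in},b^{\rm out})\in\{0,1\}\times\{\pm1\}^2$. We have $z_1\sim\mathrm{Bernoulli}(p)$ and $z_{h+1}=z_h1\{a_h=\theta_h\}$. For $h<D$, the sign $b^{\rm in}_{h+1}$ has conditional mean $\sigma z_hb_h^{\rm out}$. All other signs are fresh and uniform.

**Emission dynamics and reward.** At step $h\le D$, draw a uniform $j\in[K]$ and emit
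$$(j,\xi^{\rm in},\xi^{\rm out})=\big(j,\ b^{\rm in}\mu^{\rm in}_h(j),\ b^{\rm out}\mu_h^{\rm out}(j)\big).$$
Step $H$ displays the state and pays $z_H$. The action sequence $\theta$ has value $p$.

**Revealing condition.** For a fixed model, each observation determines both signs of the current state. For $h<D$, the statistic $\hat z=b_h^{\rm out}b^{\rm in}_{h+1}/\sigma$ has mean $z_h$ under either action. For $h=D$, the statistic $\hat z=z_H$ equals $z_D$ under action $\theta_D$.

Multiply $\hat z$ and $1-\hat z$ by the indicators of the two current signs. This gives a left inverse of $\mathbb M_{h,2}$ that is supported on one action and has column $\ell_1$ norms at most $1+2/\sigma\le1/\alpha$. The model is therefore $2$-step $\alpha$-revealing.

### D.2 Calculation of the lower bound

Let $\mathbb P$ be the law of the first $D$ observations of $n$ episodes in which $z$ stays constant, averaged over $\mu$. Let $\mathbb Q$ be the uniform law on such tapes.

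To simulate the muted model, display the tape, but replace $\xi^{\rm in}_h$ by a fresh sign if some action at a step $\le h-2$ was wrong. Under $\mathbb Q$ the transcript is independent of $\theta$, so each episode is correct with probability $2^{-D}\le e^{-D/8}$. The proof of Lemma C.1 therefore applies with $k=1$. It remains to show that
$$1+\chi^2(\mathbb P\|\mathbb Q)\le e^{D/16}\qquad\text{when }T\le cO/(\alpha\varepsilon)^2.$$

Given $z$ and $\mu$, one episode of the tape has likelihood ratio
$$\prod_{h<D}\big(1+\sigma z\,\xi_h^{\rm out}\xi^{\rm in}_{h+1}\,\mu^{\rm out}_h(j_h)\,\mu^{\rm in}_{h+1}(j_{h+1})\big).$$
Let $\nu$ be the coordinatewise product of two independent copies of $\mu$, and let $N\sim\mathrm{Bin}(n,p^2)$ be independent of it. Squaring and averaging as in Appendix C.3 gives
$$1+\chi^2(\mathbb P\|\mathbb Q)=\mathbb E\,I(\nu)^N,\qquad I(\nu)=\mathbb E_j\prod_{h<D}\big(1+\sigma^2\nu^{\rm out}_h(j_h)\,\nu^{\rm in}_{h+1}(j_{h+1})\big).$$
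Note that $0\le I(\nu)\le(1+\sigma^2)^D\le e$.

Expand this product over subsets of $[D-1]$, and split each subset into maximal intervals. Distinct intervals involve disjoint sets of the variables $j_h$. An interval $[h,l]$ contributes a factor of absolute value at most $\sigma^{2(l-h+1)}|\bar\nu_h^{\rm out}\bar\nu_{l+1}^{\rm in}|$, where a bar denotes the average over $[K]$. Using $2|xy|\le x^2+y^2$ and $\sigma^2\le1/2$, we obtain
$$
I(\nu)\le\prod_{h\le l<D}\Big(1+\sigma^{2(l-h+1)}|\bar\nu_h^{\rm out}\bar\nu_{l+1}^{\rm in}|\Big)\le\exp\Big(\sigma^2\sum_{h\le D}\big[(\bar\nu_h^{\rm in})^2+(\bar\nu_h^{\rm out})^2\big]\Big).
$$

For small $c$ we have $14n(\sigma p)^2/K\le1/64$. This follows from $n\le2T$ if $T\ge1$, and from $\sigma^2\le1/400$ and $p\le0.3$ if $T=0$.

The $2D$ averages are independent. Whenever $N\le7np^2$, Lemma A.2(c) therefore gives
$$\mathbb E_\nu I(\nu)^N\le(1-2N\sigma^2/K)^{-D}\le(63/64)^{-D}\le e^{D/32}.$$
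By Lemma A.3, $1+\chi^2(\mathbb P\|\mathbb Q)\le1+e^{D/32}\le e^{D/16}$, which proves Theorem 5. ∎
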